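# Branch and cut versus dynamic programming for knapsack constrained pricing in ordered networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing asks for a route of negative cost that satisfies a knapsack constraint. We compare two ways of proving that there is none, in networks that are acyclic apart from loops. If dynamic programming keeps $N\ge n$ labels on $n$ customers, then branch-and-cut with general split disjunctions has a proof of size $N^{O(\log n)}$. We show that this exponent is optimal up to a constant factor. In particular, there are integer knapsack problems that dynamic programming solves in polynomial time, while every proof by split branchings and split cuts has size $n^{\Omega(\log n)}$. The lower bound uses general integer variables and exponentially large weights. For knapsack constrained circuits in arbitrary graphs with nonnegative, polynomially bounded integer data, we prove a quasi-polynomial upper bound.

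**Key words.** branch and cut – dynamic programming – knapsack problem – pricing – proof size

## 1. Introduction

In the pricing problem for vehicle routing, each arc of a network has a cost and a weight, and we look for a route of negative cost whose weight does not exceed a capacity $k$. Column generation ends with a proof that no such route exists. This proof is customarily obtained by dynamic programming, in the form of a labeling algorithm, and routes are often allowed to repeat customers [4,10].

Bauer, Linderoth and Savelsbergh [2] proposed branch-and-cut as an alternative. They modeled pricing as the knapsack constrained circuit problem (KCCP), studied the polytope of its unit weight case, and asked what is gained and what is lost by the change of method. Experiments give a mixed answer. In a recent comparison [20], labeling is faster where both methods succeed, but each solves instances on which the other fails.

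The possible gain is easy to see, since one parity cut can replace exponentially many labels (Sect. 2.3). We determine the possible loss for *ordered* networks, i.e., networks that are acyclic apart from loops. These include the integer knapsack problem, which is the pricing problem for cutting stock [13]. We let branch-and-cut use all split disjunctions and split cuts, with arbitrary coefficients, and we assume that it makes the best choices.

If labeling keeps $N\ge n$ labels on $n$ customers, then $N^{O(\log n)}$ nodes suffice (Theorem 1). Our main result is that $N^{\Omega(\log n)}$ nodes can be necessary, for label bounds $N$ ranging from a fixed polynomial in $n$ to $2^{\Theta(\sqrt n)}$ (Theorem 5). Thus a polynomial labeling run guarantees a quasi-polynomial branch-and-cut proof, and nothing better.

The lower bound concerns the original variables, and its instances use loops. It is therefore not a lower bound for the 0-1 formulation of the KCCP. For that formulation we prove an upper bound that needs no ordering but assumes nonnegative costs (Theorem 2).

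Jeroslow [16] and Chvátal [5] gave knapsack problems that are exponentially hard for branching on variables. For general disjunctions, Dadush and Tiwari [7] and Dey, Dubey and Molinaro [11] obtained exponential bounds for systems with exponentially many constraints. Gläser and Pfetsch [14] used interpolation to obtain bounds $2^{n^{\Omega(1)}}$ for compact systems. Hirsch and Sluch [15] obtained such bounds in a stronger proof system when the variables are unbounded. By Theorem 1, no bound of this size holds for an ordered instance on which labeling is polynomial.

The closest earlier result is that of Dey and Shah [12]. They show that lot-sizing, which dynamic programming solves quickly, needs exponentially large trees when only the setup variables are integer. Their argument forces many integer points into different leaves. For pure integer programs, arguments of that kind are limited by the number of constraints [14]. We know of no earlier superpolynomial bound for a compact pure integer program with a polynomial dynamic program.

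Our upper bounds use bisection, as in Savitch's theorem [19] and in the refutation of Tseitin's parity formulas by Beame et al. [3]. Our hard instances also rest on a parity contradiction. Dantchev et al. [9] derived polynomial lower bounds from the fact that the strips removed by a tree cover the linear relaxation. We use the stronger fact that a tree *partitions* the relaxation into convex pieces.

Section 2 describes the formulation and the two methods. Section 3 contains the upper bounds and Sect. 4 the lower bounds. The geometric theorem behind the lower bounds is proved in Appendix A.

## 2. The formulation and the two methods

Logarithms have base 2, and pairs are compared componentwise.

### 2.1. An integer programming formulation

An ordered network has customers $1,\dots,n$ and two copies $0$ and $n+1$ of the depot. It has arcs $(u,v)$ with $u<v$ and may have a loop $(v,v)$ at each customer. Each arc or loop $e$ has an integer cost $c_e$ and an integer weight $w_e\ge0$. Loops have positive weight. A *route* is a walk from $0$ to $n+1$ of weight at most the integer $k$.

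Let $\delta^+(v)$ and $\delta^-(v)$ be the sets of arcs, other than loops, that leave and enter $v$. The routes of negative cost are the integer solutions of

$$x(\delta^+(0))=1,\qquad x(\delta^+(v))=x(\delta^-(v))\quad(1\le v\le n),\tag{2.1}$$

$$x_{vv}\le k\,x(\delta^-(v))\quad\text{for every loop }(v,v),\tag{2.2}$$

$$wx\le k,\qquad x\ge0,\tag{2.3}$$

$$cx\le-1.\tag{2.4}$$

A single path with a loop at each customer gives the integer knapsack problem.

### 2.2. The labeling algorithm

A walk from $0$ to $v$ is recorded by the pair $p=(p_1,p_2)$ of its weight and cost. A pair $p$ *dominates* $p'$ if $p\le p'$. For $\theta\ge0$, let $d_\theta(v)$ be the infimum of $c+\theta w$ over the walks from $v$ to $n+1$. We call $p$ *hopeless* at $v$ if $p_1>k$, or if

$$p_2+d_\theta(v)-\theta(k-p_1)\ge0\quad\text{for some }\theta\ge0.\tag{2.5}$$

This is the usual linear programming completion bound.

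The algorithm sets $\Lambda_0=\{(0,0)\}$ and builds lists of *labels* $\Lambda_1,\dots,\Lambda_{n+1}$ in turn. The candidates at $v$ are the extensions of earlier labels along arcs into $v$. They are examined in lexicographic order. A candidate is kept unless it is hopeless or dominated by a label already in $\Lambda_v$. When it is kept, its extension along the loop at $v$, if there is one, becomes a candidate. The final lists have the following property.

(L) For $p\in\Lambda_u$ and each arc or loop $e=(u,v)$, the pair $p+(w_e,c_e)$ is hopeless at $v$ or dominated by a label in $\Lambda_v$.

There is no negative route if and only if $\Lambda_{n+1}=\emptyset$. The running time is polynomial in the input length and in the number of labels $N=\sum_v|\Lambda_v|$.

### 2.3. Branch-and-cut proofs

A *proof tree* for a linear system is a binary tree in which the two children of each inner node add the constraints

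$$\pi x\le\pi_0\qquad\text{and}\qquad\pi x\ge\pi_0+1,$$

for some integer vector $\pi$ and integer $\pi_0$. The linear system at every leaf must be infeasible. Because of (2.4), this includes pruning by bound.

Split cuts, and hence Chvátal–Gomory, Gomory mixed integer and mixed integer rounding cuts, need no separate treatment [1,3]. Scale such a cut to integers, branch on the cut itself, and close the branch that violates it with the split from which it was derived. A run with $S$ branchings and split cuts thus yields a proof tree with at most $2S$ inner nodes.

An example of the classical kind [5,16] shows that a proof tree can be far smaller than $N$. Let 6 divide $n$ and let $k=\frac n2 4^n+1$. Take all arcs $(u,v)$ with $u<v$. Arcs into customer $v$ have weight $4^n+2^v$ and the negative of this as their cost. Arcs into $n+1$ have weight 0 and cost $k-1$. The formulation implies $wx=k$, so one split on $\frac12wx$ refutes it. However, the $2^{n/3-1}$ paths to customer $n/3$ do not dominate one another, and each has a fractional completion of total cost $-1$. All of them are kept.

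## 3. Upper bounds

### 3.1. Ordered networks

**Theorem 1.** *Suppose that an ordered network has no negative route and that the labeling algorithm keeps $N$ labels. Then (2.1)–(2.4) has a proof tree with at most*

$$(2N+n+2)^{\lceil\log(n+1)\rceil+1}$$

*leaves.*

*Proof.* For $0\le j\le n+1$, let $P_j=\sum_e(w_e,c_e)x_e$, summed over the arcs and loops with tail less than $j$. For $1\le j\le v$, let $f_{jv}$ be the flow entering $v$ from vertices less than $j$. Then $\sum_{v\ge j}f_{jv}=1$.

To *query* position $j$, we branch on the forms $f_{jv}$ until one of them is known to equal 1. Let $(\alpha_1,\beta_1),\dots,(\alpha_h,\beta_h)$ be the labels at this vertex $v$, by increasing weight and hence decreasing cost, and put $\alpha_{h+1}=\infty$. We branch to place the first component of $P_j$ below $\alpha_1$ or in an interval $[\alpha_i,\alpha_{i+1}-1]$. In the latter case we branch on whether the second component is at least $\beta_i$.

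A query has at most $2N+n+2$ outcomes. In each of them the constraints either force $P_j\ge p$ for a particular $p\in\Lambda_v$, or exclude this for all $p\in\Lambda_v$. We call $j$ *covered* in the first case and *exposed* in the second.

Position 0 is covered, with $v=0$. Position $n+1$ is exposed, since $\Lambda_{n+1}=\emptyset$. By bisection, at most $\lceil\log(n+1)\rceil$ queries give a covered position $j$, with vertex $v$ and label $p$, such that $j+1$ is exposed, with vertex $v'$.

*Case I.* $v>j$. No flow passes through $j$, so every solution has $f_{j+1,v}=1$ and $P_{j+1}=P_j\ge p$. Since $j+1$ is exposed, the node is infeasible.

*Case II.* $v=j$. Every solution sends the whole flow along the arc $e=(j,v')$.

We first note how hopeless pairs are used. Suppose a solution can be written as $x'+x''$, where $(wx',cx')\ge\bar p$ for a pair $\bar p$ that is hopeless at a vertex $u$. Suppose that $x''\ge0$ consists of a unit flow from $u$ to $n+1$ and of loops at vertices this flow visits. Then $0\le wx''\le k-\bar p_1$ and $(c+\theta w)x''\ge d_\theta(u)$. By (2.5) we get $cx\ge0$, contradicting (2.4).

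Let $l$ be the weight and cost of the loop at $j$, with $l=0$ if there is none. Put $p^0=p$. If $l_2\ge0$, then $P_j+x_{jj}l\ge p^0$ and we do not branch. If $l_2<0$, then, as long as $p^i+l$ is not hopeless, (L) gives a label $p^{i+1}\le p^i+l$ in $\Lambda_j$. The costs decrease strictly, so the sequence ends at some $p^h$ with $h<N$. We branch into the cases $x_{jj}=0,\dots,h$ and $x_{jj}\ge h+1$. The last case is infeasible because $p^h+l$ is hopeless at $j$.

In all remaining nodes, $P_{j+1}\ge p^i+(w_e,c_e)$ for a known $i$. By (L), this pair is hopeless at $v'$ or dominated by a label at $v'$. Both possibilities make the node infeasible. This last step has at most $N+1$ outcomes. □

### 3.2. Circuits with nonnegative costs

In an arbitrary graph, the weight of the first half of a circuit is not a linear form. With nonnegative costs we can use reachable sets instead. The search below adapts the nested bisection of Dang, Qi and Ye [8] for Tarski fixed points.

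**Theorem 2.** *Let $(V,E)$ be a simple undirected graph with nonnegative integer vertex weights $w_v$ and edge costs $c_e$. Let $k,\gamma\ge0$ be integers such that every circuit of weight at most $k$ costs more than $\gamma$. Then the system*

$$x(\delta(v))=2y_v\ \ (v\in V),\quad x(E)\ge3,\quad wy\le k,\quad cx\le\gamma,\quad0\le x,y\le1$$

*has a proof tree with at most $1+|E|(2\gamma+2)^{\lceil\log(2k+1)\rceil+1}$ leaves.*

*Proof.* Branch on the edges in turn until some edge $st$ has $x_{st}=1$. The branch $x=0$ is infeasible. Put $w_{uv}=w_u+w_v$ and $p^*=(2k-w_{st},\gamma-c_{st})$. We may assume $p^*\ge0$, since otherwise the node is infeasible.

Subdivide each edge $e\ne st$ into $w_e$ edges of length $\mathbf e_1=(1,0)$ and $c_e$ edges of length $\mathbf e_2=(0,1)$. If $w_e=c_e=0$, keep $e$ with length zero. The new edges and vertices all carry the variable $x_e$, so the degree equations still hold.

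For an integer pair $p\ge0$, let $V(p)$ consist of the vertices reachable from $s$ by a walk of length at most $p$ that avoids $st$. By hypothesis, $t\notin V(p^*)$. Let $F(p)$ be the sum of length times $x$ over the edges, other than $st$, inside $V(p)$. Its components are integer linear forms. On solutions of the system, $F$ is monotone in $p$ and $F(p)\le p^*$.

We maintain integer pairs $0\le a\le b\le p^*$ for which the constraints imply

$$F(a)\ge a,\qquad F_i(b+\mathbf e_i)\le b_i\quad(i=1,2).\tag{3.1}$$

Initially $a=0$ and $b=p^*$. Let $h=\lceil(a_1+b_1)/2\rceil$. Branch to find the least $p_2\in[a_2,b_2]$ with $F_2(h,p_2+1)\le p_2$. It exists by (3.1). For $p=(h,p_2)$, minimality or (3.1) gives $F_2(p)\ge p_2$.

If $a_1<b_1$, branch on $F_1(p)$. If $F_1(p)\ge h$, replace $a$ by $p$. Otherwise replace $b$ by $p-\mathbf e_1$. This preserves (3.1) and halves the interval $[a_1,b_1]$.

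If $a_1=b_1$, then $F_i(p+\mathbf e_i)\le p_i\le F_i(p)$ for both $i$. An edge other than $st$ that leaves $V(p)$ has some length $\mathbf e_i$ and lies inside $V(p+\mathbf e_i)$. Its variable is therefore zero, and $x(\delta(V(p)))=1$. By the degree equations, this form is twice an integer form, so one more split closes the node.

There are at most $\lceil\log(2k+1)\rceil+1$ steps, each with at most $2\gamma+2$ outcomes. □

For the cardinality constrained circuit problem of [2], with nonnegative polynomially bounded integer costs, this gives trees of size $|V|^{O(\log k)}$.

## 4. Lower bounds

We construct a system whose relaxation contains exponentially many large cubes. Each cube is free of integer solutions because of a different parity argument. We then show that a small tree can deal with only a few of them.

### 4.1. Trees that cover a cube

Consider a binary tree in which every inner node $u$ carries an affine function $g_u$ on $\mathbb R^m$ with integer coefficients and integer constant term. The children of $u$ add the constraints $g_u\le0$ and $g_u\ge2$. The *piece* $D_u$ consists of the points that satisfy the constraints leading to $u$ and have $0<g_u<2$.

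For a set $U$ of inner nodes, put $g_U=\sum_{u\in U}g_u$. We call $U$ *odd* if $g_U$ has even linear coefficients and an odd constant term.

**Theorem 3.** *There is an absolute constant $0<\varepsilon<1/4$ with the following property. Suppose that the pieces of such a tree, with $S$ inner nodes, cover the cube $[0,R]^m$. If $q$ is an integer with*

$$1\le q\le\varepsilon\log R\qquad\text{and}\qquad S\le R^{\varepsilon q},$$

*then there is an odd set of at most $2^q$ nodes.*

The statement involves neither $m$ nor the size of the coefficients. The complete proof is in Appendix A, and its outline is as follows.

We pass from the cube to smaller and smaller convex bodies and follow the sum of the halfspace depths of the pieces, which cannot fall below 1. While the body is wide in all unfixed integer directions, one step divides this sum by a fixed power of $R$. When the body becomes narrow in an integer direction, we fix that direction at an integer value. If no small odd set exists, these values can be chosen consistently $q$ times. A volume estimate shows that fewer than $q$ directions become narrow, so the sum would eventually fall below 1.

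### 4.2. The switching system

Take points $(t,i)$ with $0\le t\le L$ and $i\in\{1,2\}$. For $1\le t\le L$, a *link* with variable $x^t_{ij}$ joins $(t-1,i)$ to $(t,j)$. Put $b_0=2R+1$ and $b_t=2R$ for $t\ge1$. The *switching system* has nonnegative variables $x,z,r,s$ and the equations

$$\sum_j x^t_{ji}+\sum_j x^{t+1}_{ij}+2z^t_i=b_t\qquad(0\le t\le L,\ i=1,2),\tag{4.1}$$

$$x^t_{11}+x^t_{22}+r^t_1+2Rs^t_1=2R\qquad(1\le t\le L),\tag{4.2}$$

$$x^t_{12}+x^t_{21}+r^t_2+2Rs^t_2=2R\qquad(1\le t\le L),\tag{4.3}$$

$$s^t_1+s^t_2=1\qquad(1\le t\le L).\tag{4.4}$$

Terms $x^0$ and $x^{L+1}$ are omitted. There are $10L+2$ variables and $5L+2$ equations.

List the two equations (4.1) for $t=0$ first, and then (4.2), (4.3), (4.4), (4.1) for each $t$ in turn. Every column now has its nonzero entries within seven consecutive rows. Dynamic programming over partial row sums therefore solves the system with $O(R^7)$ states per variable.

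**Theorem 4.** *There is a constant $\delta>0$ such that the following holds for all sufficiently large $L$ and all integers $R$ with $L\le R\le2^{\sqrt L}$. The switching system has no integer solution, and every proof tree for it has at least $R^{\delta\log L}$ inner nodes.*

*Proof.* There are $2^L$ nonnegative integer solutions $s$ of (4.4). At every stage, such an $s$ closes either the two straight links or the two crossing links. The open links form two disjoint paths from stage 0 to stage $L$. Adding (4.1) along one path gives even coefficients on the left and an odd number on the right. Hence there is no integer solution.

Consider a proof tree with $S$ inner nodes, where node $u$ uses $(\pi^u,\pi^u_0)$. Let $q=\lfloor\varepsilon\log L\rfloor$ and suppose that $S\le R^{\varepsilon q}$.

Fix $s$. Give the open links the values $a\in\mathbb R^{2L}$, give the closed links the value zero, and solve (4.1)–(4.3) for $z$ and $r$. This defines an affine map $\xi_s(a)$. Its coefficients are integers, except in the coordinates

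$$z^t_i=\tfrac12\Big(b_t-\sum_{e\text{ open at }(t,i)}a_e\Big).$$

For $a\in[0,R]^{2L}$, the point $\xi_s(a)$ satisfies the system, so it reaches no leaf. Put

$$g_u(a)=2\big(\pi^u\xi_s(a)-\pi^u_0\big).$$

These functions have integer coefficients and constant terms, and their pieces cover the cube. By Theorem 3 there is an odd set $U$ with $|U|\le2^q$.

Let $Z(U)$ be the set of points $(t,i)$ for which $z^t_i$ has an odd coefficient in $\sum_{u\in U}\pi^u$. This definition does not involve $s$. Coefficient by coefficient,

$$g_U(a)\equiv\sum_{(t,i)\in Z(U)}\Big(b_t-\sum_{e\text{ open at }(t,i)}a_e\Big)\pmod2.$$

Since $U$ is odd, each open link has both ends or neither end in $Z(U)$, and $Z(U)$ contains exactly one point of stage 0. Thus $Z(U)$ is one of the two paths. That path shows at which stages the open links cross, so $U$ determines $s$.

There are at most $S^{2^q}$ nonempty sets of at most $2^q$ nodes. Therefore

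$$L\le2^q\log S\le L^{1/4}\,q\log R\le L^{3/4}\log L,$$

which is false for large $L$. It follows that $S>R^{\varepsilon q}$, and we may take $\delta=\varepsilon^2/2$. □

### 4.3. A single knapsack constraint

We now aggregate the equations. Their band structure keeps the number of labels small, although the weights become large.

**Theorem 5.** *Let $L$, $R$ and $\delta$ be as in Theorem 4. There is an integer knapsack instance with $n=10L+2$ customers, data of $O(L\log R)$ bits each, and no negative route, such that*

(i) *the labeling algorithm keeps at most $R^{25}$ labels, and*

(ii) *every proof tree for (2.1)–(2.4) has at least $R^{\delta\log L}$ inner nodes.*

*In particular, for $R=L$ labeling runs in polynomial time, while the smallest proof tree has size $n^{\Theta(\log n)}$.*

*Proof.* Write the switching system as $A\xi=\beta$, $\xi\ge0$, with its $d=5L+2$ rows ordered as above. Let $M=\sum_i\beta_i$ and $B=2RM+1$. The matrix $A$ is nonnegative and integral and has no zero column. Hence every real solution satisfies $\sum_v\xi_v\le M$. Define

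$$w_v=\sum_iA_{iv}B^{d-i},\qquad k=\sum_i\beta_iB^{d-i},$$

and number the columns so that $w_1\ge\dots\ge w_n$.

The network is the path $0,1,\dots,n+1$. The loop at $v$ has weight $w_v$ and cost $1-(M+1)w_v$. The path arcs have weight and cost zero, except that $(0,1)$ costs $(M+1)(k-1)$. If loop $v$ is used $\xi_v$ times, the total cost is

$$\sum_v\xi_v-(M+1)+(M+1)(k-w\xi).\tag{4.5}$$

A route therefore has negative cost only if $w\xi=k$ and $\sum_v\xi_v\le M$. In that case all entries of $A\xi$ are less than $B$, and comparing digits in base $B$ gives $A\xi=\beta$. By Theorem 4 there is no negative route.

Every real solution of the switching system, with the path variables set to 1, satisfies (2.1)–(2.4). A proof tree for (2.1)–(2.4) thus gives one of the same size for the switching system. This proves (ii).

For (i), consider a label $p$ at customer $v$, and put $\theta=M+1-1/w_v$. Each loop $u\ge v$ has $c_{uu}+\theta w_u=1-w_u/w_v\ge0$, so $d_\theta(v)=0$. Since $p$ is not hopeless, (2.5) and (4.5) give

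$$0\le k-p_1<(M+1)w_v.$$

Let $i$ be the first nonzero row of column $v$. Then $B^{d-i}\le w_v<B^{d-i+1}$. Every column $u\le v$ has $w_u\ge w_v$, so its first nonzero row is at most $i$ and its last is at most $i+6$. Consequently $p_1$ is a multiple of $B^{\max(0,\,d-i-6)}$. It can take at most $(M+1)B^7$ values, and dominance leaves at most one label for each.

Since $n=O(R)$, $M=O(R^2)$ and $B=O(R^3)$, there are $O(R^{24})$ labels in all. This proves (i). The last assertion follows from (ii) and Theorem 1. □

### 4.4. Summary

Table 4.1 collects the worst-case bounds on the size of a smallest proof tree. In its first two rows, $N\ge n$ bounds the number of labels. The lower bound holds for the values $N=R^{25}$ of Theorem 5.

**Table 4.1.** Bounds proved in this paper

| Instances | Upper bound | Lower bound |
|---|---|---|
| Ordered networks, and already integer knapsacks | $N^{O(\log n)}$ | $N^{\Omega(\log n)}$ |
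| Ordered networks without loops | $N^{O(\log n)}$ | none proved |
| KCCP with nonnegative integer data and cost bound $\gamma$ | $\lvert E\rvert(\gamma+2)^{O(\log(k+2))}$ | none proved |

## 5. Conclusions

On ordered networks, the best branch-and-cut proof can be exponentially smaller than a labeling run. It can be larger only quasi-polynomially, and this loss does occur, already with a single knapsack constraint. No choice of split disjunctions or split cuts avoids it.

We have not proved a superpolynomial lower bound for networks without loops, or for a single constraint with polynomially bounded weights. The first would require a version of Theorem 3 for bodies inside the unit cube. The second includes the cardinality constraint of [2], and polynomial trees may exist there for all ordered networks.

## A. Proof of Theorem 3

A *halfspace* is a set $\{h\ge0\}$ or $\{h>0\}$, where $h$ is affine and possibly constant. A *body* is a compact convex set of dimension at least 2. For a body $K$, let $\mu_K$ be its uniform probability measure, and let $K^\circ$ be $K$ shrunk by the factor $1/2$ toward its centroid. Following Tukey's notion for points [21], define the *depth* of a set $D$ by

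$$\operatorname{dep}_K(D)=\inf\{\mu_K(H):H\supseteq D\text{ is a halfspace}\}.$$

We use the following standard facts; see [18, Sect. 5] for (F1)–(F3). Here $X$ and $X'$ are nonconstant affine functions of a uniform point of a body, with standard deviations $\sigma$ and $\sigma'$, and $\kappa\ge1$ is an absolute constant.

- (F1) The function $y\mapsto\Pr(X\ge y)$ is log-concave, and $\Pr(X\ge\mathbb EX)\ge1/3$.
- (F2) The density of $X$ is at most $1/\sigma$. It is at least $1/(\kappa\sigma)$ within distance $\sigma/\kappa$ of $\mathbb EX$.
- (F3) If $X$ and $X'$ are uncorrelated, their joint density is at most $\kappa/(\sigma\sigma')$.
- (F4) Any random variable with density at most $\tau$ has standard deviation at least $1/(\sqrt{12}\,\tau)$.

All densities below are normalized volumes of sections of a body. They are log-concave, so an upper bound that holds almost everywhere holds everywhere.

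### A.1. Two ways to reduce depth

The first lemma shows that shrinking squares small depths, and that it also allows us to pass to a hyperplane section.

**Lemma 1.** *Let $K$ be a body with centroid $o$, and let $H$ be a halfspace.*

(i) $\mu_{K^\circ}(H)\le3\mu_K(H)^2$.

(ii) *Let the linear function $\ell$ have standard deviation $\sigma\ge2\kappa$ on $K$, and let $|t-\ell(o)|\le1$. Then the uniform measure $\mu'$ on $K^\circ\cap\{\ell=t\}$ satisfies $\mu'(H)\le6\kappa\,\mu_K(H)$.*

*Proof.* We may assume that $H=\{h\ge0\}$ with $h$ nonconstant on $K$. Put $\eta=h(o)$. Probabilities refer to $\mu_K$.

For (i), we have $\mu_{K^\circ}(H)=\Pr(h\ge-\eta)$. By (F1),

$$\Pr(h\ge0)^2\ge\Pr(h\ge-\eta)\Pr(h\ge\eta)\ge\tfrac13\Pr(h\ge-\eta).$$

For (ii), let $X=(\ell-\ell(o))/\sigma$ have density $\varphi$, and put $\psi(x,y)=\varphi(x)\Pr(h\ge y\mid X=x)$. This is proportional to the volume of $K\cap\{X=x,\ h\ge y\}$. It is log-concave by the Brunn–Minkowski inequality, and it is at most 1 by (F2).

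The section $K^\circ\cap\{\ell=t\}$ is the shrunken copy of $K\cap\{X=x_0\}$, where $x_0=2(t-\ell(o))/\sigma$. Since $|x_0|\le1/\kappa$, (F2) gives $\mu'(H)\le\kappa\,\psi(x_0,-\eta)$. By log-concavity, the bound $\psi\le1$, and (F1),

$$\mu_K(H)=\int\psi(x,0)\,dx\ge\int\psi(x_0,-\eta)\,\psi(2x-x_0,\eta)\,dx\ge\tfrac16\psi(x_0,-\eta).\qquad\square$$

The second lemma deals with pieces of large depth. Its proof is a sampling argument in the manner of Clarkson and Shor [6].

**Lemma 2.** *Let $K$ be a body, let $\mathcal D$ be a set of $s$ pieces of the tree, and let $1\le p\le s$. There is a partition of $\mathbb R^m$ into at most $p$ convex cells $Y$ such that*

$$\sum_Y\mu_K(Y)\sum_{D\in\mathcal D}\operatorname{dep}_{K\cap Y}(D)\le\frac{s+1}{p+1}.\tag{A.1}$$

*Cells of measure zero are omitted from the sum, and $K\cap Y$ is identified with its closure.*

*Proof.* Replace each inner node $u$ by two decisions: first between $g_u\le0$ and $g_u>0$, and in the second case between $g_u<2$ and $g_u\ge2$. Every node now divides $\mathbb R^m$ into complementary halfspaces, and every piece is a leaf.

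Let $\mathcal X\subseteq\mathcal D$ be nonempty. A node is a *fork* of $\mathcal X$ if both its subtrees contain a member of $\mathcal X$. For $D\in\mathcal X$, let $Y_{\mathcal X}(D)$ be the intersection, over the forks above $D$, of the halfspaces on the side of $D$. These convex sets partition $\mathbb R^m$.

We claim that for all $D\in\mathcal D$ and $D'\in\mathcal X$ there is a halfspace $H\supseteq D$ with

$$H\cap Y_{\mathcal X}(D')\subseteq Y_{\mathcal X\cup\{D\}}(D).$$

If $D=D'$, take $H=\mathbb R^m$. Otherwise let $v$ be the lowest common ancestor of $D$ and $D'$, and let $H$ be the side of $v$ that contains $D$. If $v$ is a fork of $\mathcal X$, the left side is empty. If it is not, then the forks of $\mathcal X\cup\{D\}$ above $D$ are $v$ and the forks of $\mathcal X$ above $v$. The cell $Y_{\mathcal X}(D')$ satisfies the constraints of the latter, and the claim follows.

For this partition, the left side of (A.1) is therefore at most

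$$\sum_{D\in\mathcal D}\mu_K\big(Y_{\mathcal X\cup\{D\}}(D)\big).$$

Choose $\mathcal X$ uniformly among the subsets of size $p$. The terms with $D\in\mathcal X$ add up to 1. If $D$ is uniform outside $\mathcal X$, then it is a uniform member of the uniform $(p+1)$-subset $\mathcal X\cup\{D\}$, so its term has mean $1/(p+1)$. The expected sum is $1+(s-p)/(p+1)=(s+1)/(p+1)$. □

### A.2. States

Suppose that the tree satisfies the hypotheses of Theorem 3 but has no odd set of at most $2^q$ nodes. By adding unused coordinates we may assume $m\ge q+2$.

A *state* consists of a body $K\subseteq[0,R]^m$, an integer $j$ with $0\le j\le q$, and positive numbers $\Delta$ and $\rho$. Let $F$ be the affine hull of $K$. Let $W$ be the lattice of vectors $\ell\in\mathbb Z^m$, viewed as linear functions, that are constant on $F$. We require three properties.

- (S1) $F$ is a rational affine subspace of codimension $j$ and contains an integer point.
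- (S2) If $|U|\le2^{q-j}$ and $g_U$ has constant parity on $F\cap\mathbb Z^m$, then this parity is even.
- (S3) If $\ell_1,\dots,\ell_p\in\mathbb Z^m$ are linearly independent modulo $W$, then their joint density under $\mu_K$ is at most $\Delta\rho^{-p}$. For $p=0$ this means $\Delta\ge1$.

The *width* $\lambda$ of a state is the least standard deviation on $K$ of a vector in $\mathbb Z^m\setminus W$. The minimum is attained, because standard deviation is a Euclidean norm on the lattice $\mathbb Z^m/W$. The *potential* is

$$\Phi=\sum_u\operatorname{dep}_K(D_u).$$

The pieces cover $K$, so $\Phi\ge1$.

The cube is a state with $j=0$, $\Delta=1$ and $\rho=R$. Indeed, (S2) says that there is no small odd set. For (S3), choose $p$ coordinates on which $\ell_1,\dots,\ell_p$ have a nonzero determinant, and condition on the other coordinates. The determinant is an integer, so the conditional density is at most $R^{-p}$. This state has $\Phi\le S$ and $\lambda\ge R/\sqrt{12}$.

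The next two lemmas produce new states. Primes denote the new values.

**Lemma 3.** *Let $G$ be a positive integer. A state with $\lambda\ge G^2$ gives a state with the same $j$ and*

$$\Phi'\le\frac{20\,\Phi}G,\qquad\lambda'\ge\frac\lambda{16G^2},\qquad\Delta'=2G^2\Delta,\qquad\rho'=\frac\rho2.$$

*Proof.* Call a piece *deep* if its depth in $K$ is at least $1/G$, and *shallow* otherwise. The number $s$ of deep pieces is at most $G\Phi$. By Lemma 1(i), the shallow pieces have total depth at most $3\Phi/G$ in $K^\circ$.

If $g_u$ is constant on $F$, then it is an even integer there by (S1) and (S2), so $D_u$ misses $K$. Otherwise $g_u$ has standard deviation at least $\lambda/2$ on $K^\circ$, and (F2) gives $\mu_{K^\circ}(D_u)\le4/G^2$. Since the pieces cover $K^\circ$,

$$1\le3\Phi/G+4s/G^2\le7\Phi/G.\tag{A.2}$$

Apply Lemma 2 to $K^\circ$ and the deep pieces, with $p=\min(s,G^2)$. If $s=0$, use a single cell. Choose a cell $Y$ with probability $\mu_{K^\circ}(Y)$.

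The expected total depth of the deep pieces in $K^\circ\cap Y$ is at most $\max(1,s/G^2)\le7\Phi/G$, by (A.2). That of the shallow pieces is at most $3\Phi/G$, because the measure of each fixed halfspace is preserved on average. Thus the expected potential is at most $10\Phi/G$.

The cells of measure at least $1/(2G^2)$ have total measure at least $1/2$. One of them therefore has potential at most $20\Phi/G$. Let $K'$ be the closure of its intersection with $K^\circ$.

The affine hull is unchanged, so (S1) and (S2) hold. Shrinking multiplies $p$-dimensional densities by $2^p$, and restriction to the cell multiplies them by at most $2G^2$. This gives (S3). Finally, by (F2), each $\ell\in\mathbb Z^m\setminus W$ has density at most $4G^2/\lambda$ on $K'$. The bound on $\lambda'$ follows from (F4). □

Put $C=8\kappa^2$. When the width is small we fix a narrowest integer direction, as in Lenstra's algorithm [17].

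**Lemma 4.** *A state with $j<q$ and $\lambda\ge2\kappa$ gives a state with $j'=j+1$ and*

$$\Phi'\le C\Phi,\qquad\lambda'\ge\frac\lambda C,\qquad\Delta'=\frac{\kappa\lambda}\rho\,\Delta,\qquad\rho'=\frac\rho2.$$

*Proof.* Let $\ell$ attain the width. A shortest nonzero vector of $\mathbb Z^m/W$ is primitive, so a basis of $W$ together with $\ell$ extends to a basis of $\mathbb Z^m$. Hence $F\cap\mathbb Z^m$ is the union of the nonempty *layers* $F\cap\mathbb Z^m\cap\{\ell=t\}$, $t\in\mathbb Z$. Each layer is obtained from the previous one by the same integer translation.

We first choose the layer. Consider the sets $U$ with $|U|\le2^{q-j-1}$ for which $g_U$ has constant parity on one layer, and hence on each layer. If this parity is the same on all layers, it is even by (S2). Otherwise it alternates with $t$.

If $U$ and $U'$ both alternate, then $g_{U\triangle U'}$ has constant parity on $F\cap\mathbb Z^m$. Since $|U\triangle U'|\le2^{q-j}$, that parity is even. Thus all alternating sets are even on the same layers.

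We can therefore choose an integer $t$, within distance 1 of the mean of $\ell$ on $K$, for which all the sets considered are even. Put $K'=K^\circ\cap\{\ell=t\}$. On $K^\circ$ the function $\ell$ has standard deviation $\lambda/2\ge\kappa$. By (F2), the value $t$ is interior to its range, and its density $\varphi$ satisfies

$$\varphi(t)\ge\frac2{\kappa\lambda}.\tag{A.3}$$

So $K'$ spans $F\cap\{\ell=t\}$, we have $W'=W+\mathbb Z\ell$, and (S1) and (S2) hold. Lemma 1(ii) gives $\Phi'\le6\kappa\Phi\le C\Phi$.

Let $\ell_1,\dots,\ell_p\in\mathbb Z^m$ be independent modulo $W'$, where $p\ge0$. On $K^\circ$, the joint density of $\ell,\ell_1,\dots,\ell_p$ is at most $\Delta(\rho/2)^{-p-1}$. Dividing by (A.3) gives (S3) for the new state.

It remains to bound the width. Let $\ell_1\in\mathbb Z^m\setminus W'$, and write $\ell_1=\alpha\ell+\ell_2$ with $\ell_2$ uncorrelated with $\ell$ on $K^\circ$. Subtracting an integer multiple of $\ell$ does not change the standard deviation of $\ell_1$ on $K'$, so we may assume $|\alpha|\le1/2$. By the choice of $\ell$, the standard deviation $\sigma$ of $\ell_2$ on $K^\circ$ satisfies

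$$\sigma^2\ge(\lambda/2)^2-\alpha^2(\lambda/2)^2\ge3\lambda^2/16.$$

By (F3) and (A.3), the density of $\ell_2$ on $K'$ is at most $\kappa^2/\sigma$. On $K'$ the functions $\ell_1$ and $\ell_2$ differ by a constant. By (F4), their standard deviation there is at least $\sigma/(\sqrt{12}\,\kappa^2)\ge\lambda/C$. □

### A.3. Completion of the proof

Let $\varepsilon=1/(80\log C)$ and $G=\lfloor R^{1/10}\rfloor$. The hypothesis $1\le q\le\varepsilon\log R$ gives $R\ge2^{240}$ and hence $G\ge R^{1/20}$. Therefore

$$G\ge C^{4q}\ge4096,\qquad S\le G^{q/4}.$$

Start with the cube, whose width exceeds $G^4$. Apply Lemma 3 whenever $\lambda>G^4$, and Lemma 4 otherwise. Suppose that so far Lemma 3 has been applied $r$ times and Lemma 4 has been applied $j\le q$ times. We show that another step is possible.

Since $20/G\le G^{-1/2}$, we have

$$1\le\Phi\le S\,C^jG^{-r/2}\le G^{(q+1)/4-r/2}.$$

Hence $r\le q$.

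It follows that $\rho\ge R/4^q\ge G^9$ at every step so far. Each use of Lemma 3 has multiplied $\Delta$ by at most $G^3$. Each use of Lemma 4 has multiplied it by at most $\kappa G^4/G^9\le G^{-4}$. Thus

$$1\le\Delta\le G^{3r-4j},$$

and so $j\le3q/4<q$.

Finally, the width exceeds $G^2/16$ initially and after every use of Lemma 3. Each use of Lemma 4 divides it by at most $C$. Therefore $\lambda\ge G^2/(16C^q)\ge2\kappa$.

The hypotheses of the lemma that is due are thus satisfied, and after applying it we again have $j\le q$. The process never stops, although $r+j\le2q$ at all times. This contradiction shows that there is an odd set of at most $2^q$ nodes. □
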